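# Critical Dimensions for Scalable Consensus of Multi-Agent Systems with Bernoulli Packet Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when a controller that is not retuned as the network grows can bring identical linear agents to mean-square consensus despite packet loss. Graphs are undirected, and the loss is non-degenerate Bernoulli, uniform, and independent across edges and time. Controllers are identical, linear, time-invariant and of any order, and use only the sums of the relative outputs and relative controller states they receive. To each stabilizable and detectable agent without exponentially unstable modes we assign an integer $m$. For a single output, it is the size of the largest Jordan block on the unit circle. One controller works on all $d$-dimensional tori if and only if $d>2m-2$ under asymmetric loss, and if and only if $d>2m-4$ under symmetric loss. At or below this critical dimension, every such controller fails on all sufficiently large graphs obeying a fixed volume growth bound of order $d$, however rare the losses are.

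## I. Introduction

A distributed controller is most useful if it keeps working when agents are added. For identical agents and reliable links, the decomposable systems framework [1] reduces this requirement to the stability of small modal subsystems, one for each Laplacian eigenvalue. The corresponding synthesis problem is solved. If the agents are stabilizable, detectable and not exponentially unstable, and neighbours exchange controller states, then one protocol synchronizes networks of every size [2].

Hespe, Saadabadi, Datar, Werner and Tang [3] carried the framework over to Bernoulli packet loss. Their sufficient conditions have the size of one agent and allow any correlation between the two directions of a link. They use one Lyapunov matrix for all modes, and the gap between their upper and lower performance bounds widens with the network. The authors ask whether a lossless reduction exists. Behind this lies a more basic question: does a scalable design survive a small amount of packet loss, and if not, can another design do so?

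Exact mean-square results for large lossy networks mostly concern averaging. Patterson and Bamieh [4] proved convergence on circulant graphs for every failure probability below one, and Ma and Elia [5] obtained closed-form performance formulas on tori. Asymmetric loss is known to shift the agreement value [6]. General linear agents have been studied on a given graph, for example in [7].

Two other effects of network size are known without packet loss. Bamieh, Jovanović, Mitra and Patterson [8] showed that the lattice dimension governs performance under additive noise, while stability is unaffected. Tegling, Bamieh and Sandberg [9] showed that static consensus laws of order three or higher become unstable as the algebraic connectivity tends to zero. Second-order consensus on undirected graphs is not subject to that fragility, and the higher-order case can be repaired by a different controller [2], [10]. We show that packet loss causes a fragility that already affects second order and that no controller of the form (3) below can repair.

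### A. Contributions

All results concern mean-square consensus on undirected graphs under the Bernoulli model of Assumption 1.

Theorem 7 assigns an index $\nu$ to each decomposable system, and with it a critical dimension: $2\nu-2$ for asymmetric loss and $2\nu-4$ for symmetric loss. At or below that dimension, the system fails on all large graphs with the corresponding volume growth. Above it, a system whose modal subsystems are stable over the whole spectral range tolerates a fixed positive loss rate on all tori.

Theorem 11 is the main result. For stabilizable and detectable agents with any number of inputs and outputs, it gives a necessary and sufficient condition for one time-invariant relative-feedback controller (3) to work on all tori of a given dimension. It does the same for all graphs of a given maximum degree.

As a by-product, Theorem 2 gives a modal stability test with eigenvalue-dependent Lyapunov matrices that is lossless on edge-transitive graphs.

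### B. Outline

Section II states the problem, and Section III derives conditions on a fixed graph. Sections IV and V treat analysis and synthesis for growing networks. Section VI contains an example and Section VII concludes. The longer proofs are in the appendices.

## II. Problem Statement

### A. Notation and Definitions

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_{\rm F}$ for the Frobenius norm and $\rho$ for the spectral radius. A matrix is Schur if $\rho<1$. The positive constants $c,C$ may change from line to line and do not depend on the graph.

Graphs $\mathcal G$ are finite, simple, undirected and connected, with $N\ge2$ vertices. Let $\chi_i$ be the unit vector of vertex $i$. For an edge $e=\{i,j\}$ with an arbitrary orientation, put
$$b_e=\chi_i-\chi_j,\qquad g_e=\chi_i+\chi_j .$$
The Laplacian $L=\sum_e b_eb_e^T$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$ and orthonormal eigenvectors $\phi_i$. If all degrees are at most $\Delta$, then $\lambda_N\le2\Delta$. The orthogonal projection onto $\mathbf 1^\perp$ is $\Pi$.

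For an integer $d\ge1$, let $\mathfrak G(d,\beta)$ be the class of graphs in which every ball of radius $t\ge1$ has at most $\beta t^d$ vertices. Their degrees are less than $\beta$. The tori $\mathbb Z_l^d$, $l\ge3$, belong to $\mathfrak G(d,3^d)$. For suitable $\beta$, the class contains all networks in $\mathbb R^d$ with a given minimum separation and a given communication range.

### B. Decomposable Systems with Packet Loss

Let $\alpha_{ij}(k)=1$ if agent $i$ receives the packet of its neighbour $j$ at time $k$, and $\alpha_{ij}(k)=0$ otherwise. As in [3], the closed loop is
$$x_i(k+1)=Ax_i(k)+F\sum_{j\sim i}\alpha_{ij}(k)\big(x_i(k)-x_j(k)\big),\qquad x_i\in\mathbb R^n. \tag{1}$$
Its modal matrices are $M_\lambda=A+\lambda F$.

**Assumption 1.** The pairs $(\alpha_{ij}(k),\alpha_{ji}(k))$, one for each edge and time, are mutually independent. For all neighbours $i,j$,
$$\Pr(\alpha_{ij}(k)=1)=p\in(0,1),\qquad \Pr(\alpha_{ij}(k)\ne\alpha_{ji}(k))=q\in[0,1).$$

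This assumption holds throughout. The loss is *symmetric* if $q=0$ and *asymmetric* if $q>0$. Independent directions give $q=2p(1-p)$. The excluded value $q=1$ is the degenerate case in which exactly one direction works at every step.

**Definition 1 (Mean-Square Consensus).** System (1) *reaches consensus* if $\mathbb E\|x_i(k)-x_j(k)\|^2\to0$ for all $i,j$ and all initial states.

### C. The Scalable Consensus Problem

For synthesis, the agents are
$$x^a_i(k+1)=A_ax^a_i(k)+B_au_i(k),\qquad y_i(k)=C_ax_i^a(k), \tag{2}$$
with $(A_a,B_a)$ stabilizable and $(A_a,C_a)$ detectable. A *controller* is a system of any finite order of the form
$$\begin{aligned}x_i^K(k+1)&=A_Kx_i^K(k)+B_Kw_i(k),\\ u_i(k)&=C_Kx^K_i(k)+D_Kw_i(k),\end{aligned}\qquad w_i=\sum_{j\sim i}\alpha_{ij}\begin{bmatrix}y_i-y_j\\ x_i^K-x_j^K\end{bmatrix}. \tag{3}$$
The closed loop is (1) with
$$A=\begin{bmatrix}A_a&B_aC_K\\0&A_K\end{bmatrix},\qquad F=\begin{bmatrix}B_aD_K\\B_K\end{bmatrix}\begin{bmatrix}C_a&0\\0&I\end{bmatrix}. \tag{4}$$
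Given a family of graphs, we seek one controller that achieves consensus on all of them. It may depend on the agent, the family, $p$ and $q$.

## III. Second Moments on a Fixed Graph

### A. The Second-Moment Operator

The random Laplacian in (1) is
$$L(k)=pL+\sum_e\big(\xi_e^+(k)\,b_e+\xi_e^-(k)\,g_e\big)b_e^T, \tag{5}$$
where $\xi_e^+=(\alpha_{ij}+\alpha_{ji})/2-p$ and $\xi_e^-=(\alpha_{ij}-\alpha_{ji})/2$. These variables are centred and uncorrelated, with respective variances
$$\sigma=p(1-p)-q/4,\qquad\tau=q/4.$$
We have $\sigma>0$ because $\alpha_{ij}+\alpha_{ji}$ is not constant. The vector $b_e$ has zero sum and so couples only weakly to slowly varying modes, whereas $g_e$ does not have zero sum. This is the source of the two different critical dimensions.

Since $L(k)\mathbf 1=0$, the disagreement $\delta=(\Pi\otimes I)x$ evolves autonomously on $\mathcal D=\mathbf 1^\perp\otimes\mathbb R^n$. By (5), its second moment is propagated by $\mathcal T=\mathcal T_0+\mathcal N$, where
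$$\mathcal T_0(X)=\bar AX\bar A^T,\qquad \mathcal N(X)=\sum_e\big(\sigma b_eb_e^T+\tau\,\Pi g_eg_e^T\Pi\big)\otimes FX_eF^T .$$
Here $\bar A=I\otimes A+pL\otimes F$ and $X_e=(b_e^T\otimes I)X(b_e\otimes I)$. Both maps preserve positive semidefiniteness.

If $\Phi(k,l)$ is the transition matrix of $\delta$, then $(\mathbb E\|\Phi(k,0)\|_{\rm F}^2)^{1/k}\to\rho(\mathcal T)$, and consensus is equivalent to $\rho(\mathcal T)<1$ [11]. As $\mathcal T^k(I)\succeq\mathcal T_0^k(I)$, consensus requires $M_{p\lambda_i}$ to be Schur for all $i\ge2$.

**Lemma 1 (Cascades).** *If $A$ and $F$ are block upper triangular for the same partition, then $\rho(\mathcal T)$ is the maximum of its values for the diagonal pairs.*

*Proof.* It suffices to treat two blocks. The diagonal blocks of $\Phi$ are the transition matrices of the diagonal pairs, which gives the lower bound. The off-diagonal block is $\sum_{l<k}\Phi_{11}(k,l+1)\Phi_{12}(l+1,l)\Phi_{22}(l,0)$. In each term the three factors are independent and the middle one is bounded. By Minkowski's inequality, the mean square of the sum is $O(k^2r^k)$ for every $r$ exceeding both diagonal values. ∎

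### B. A Modal Test

The next result is a modal version of the mean-square small-gain argument, see [4], [5], [12].

**Theorem 2 (Modal Test).** *Let $M_{p\lambda_i}$ be Schur for $i\ge2$. For symmetric $W$, let $Q_i$ solve $Q_i-M_{p\lambda_i}^TQ_iM_{p\lambda_i}=\lambda_iW$, and put*
$$\Psi_e(W)=\sum_{i\ge2}\big[\sigma(\phi_i^Tb_e)^2+\tau(\phi_i^Tg_e)^2\big]F^TQ_iF .$$
*System (1) reaches consensus if some $W\succ0$ satisfies $\Psi_e(W)\prec W$ for all edges. On an edge-transitive graph, $\Psi_e=\Psi$ is independent of $e$, and consensus is equivalent to $\rho(\Psi)<1$.*

*Proof.* For $Q=\sum_{i\ge2}\phi_i\phi_i^T\otimes Q_i$, we have $\mathcal T_0^*(Q)-Q=-L\otimes W$. Hence
$$\mathcal T^*(Q)-Q=\sum_eb_eb_e^T\otimes\big(\Psi_e(W)-W\big). \tag{6}$$
Under the stated condition, $Q\succ0$ and (6) is negative definite on $\mathcal D$, so $\rho(\mathcal T)<1$.

The sum of the weights in $\Psi_e$ over an eigenspace of $L$ is invariant under graph automorphisms. Edge-transitivity therefore gives $\Psi_e=\Psi$. If $\rho(\Psi)<1$, take $W=\sum_k\Psi^k(I)$. Otherwise, the Perron–Frobenius theorem for cones gives a non-zero $W\succeq0$ with $\Psi(W)\succeq W$. Then (6) gives $\mathcal T^*(Q)\succeq Q\succeq0$ with $Q\neq0$, so $\rho(\mathcal T)\ge1$. ∎

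We now separate the roles of the dynamics and the graph. For $r\ge1$, define the modal energies
$$h_r(\lambda)=\sum_{k\ge0}r^{-k}\|M_\lambda^k\|_{\rm F}^2\in[1,\infty],\qquad h=h_1 .$$
For an integer $\nu\ge0$, define
$$R_\nu(\mathcal G)=\begin{cases}\max_e\sum_{i\ge2}\lambda_i^{1-\nu}(\phi_i^Tb_e)^2&\text{if }q=0,\\[2pt] \max_v\sum_{i\ge2}\lambda_i^{1-\nu}(\phi_i^T\chi_v)^2&\text{if }q>0.\end{cases}$$

**Corollary 3 (Sufficient Condition).** *Let the degrees be at most $\Delta$, and let $h(\lambda)\le\kappa\lambda^{-\nu}$ on $(0,2\Delta]$. Then (1) reaches consensus if*
$$4\kappa\|F\|^2p^{1-\nu}(1-p)R_\nu(\mathcal G)<1. \tag{7}$$

*Proof.* Take $W=I$, so that $\|Q_i\|\le\lambda_ih(p\lambda_i)\le\kappa p^{-\nu}\lambda_i^{1-\nu}$. For $Y\succeq0$, both $b_e^TYb_e$ and $g_e^TYg_e$ are at most $4\max_vY_{vv}$. As $\sigma+\tau=p(1-p)$, the left side of (7) bounds $\|\Psi_e(I)\|$. ∎

### C. A Necessary Condition

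A pair $(A,F)$ is *irreducible* if its only common invariant subspaces are $0$ and $\mathbb R^n$. For such pairs there is a necessary condition that requires no symmetry of the graph.

**Lemma 4 (Necessary Condition).** *Let $(A,F)$ be irreducible with $F\ne0$, and fix $p,q,\Delta$. There is a constant $K$ such that, for every $r\in[1,2]$ and every graph with degrees at most $\Delta$ and $\rho(\mathcal T)<r$,*
$$\frac1N\sum_{i\ge2}\lambda_i^2h_r(p\lambda_i)\le K, \tag{8}$$
$$\tau\min_e\sum_{i\ge2}\lambda_i(\phi_i^Tg_e)^2h_r(p\lambda_i)\le K. \tag{9}$$

*Proof.* See Appendix A. ∎

## IV. Scalable Analysis

### A. The Index of a Decomposable System

A maximal chain of common invariant subspaces brings $(A,F)$ into block triangular form with irreducible diagonal pairs, which we call its *factors*. By the Jordan–Hölder theorem, they are unique up to order and similarity.

Where $M_\lambda$ is Schur, $h(\lambda)$ is the trace of the solution of a Lyapunov equation and hence a rational function of $\lambda$. If $M_\lambda$ is Schur for all small $\lambda>0$, the function $h$ of the $j$th factor is therefore asymptotic to $c\lambda^{-\nu_j}$ as $\lambda\downarrow0$, with an integer $\nu_j\ge0$.

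**Definition 2 (Index and Critical Dimension).** The *index* of $(A,F)$ is $\nu=\max_j\nu_j$ if $M_\lambda$ is Schur for all sufficiently small $\lambda>0$, and $\nu=\infty$ otherwise. The *critical dimension* is
$$d_c(\nu)=\begin{cases}2\nu-2&\text{for asymmetric loss},\\ 2\nu-4&\text{for symmetric loss}.\end{cases}$$

### B. Dimension and Laplacian Spectrum

Slow volume growth forces spectral mass near zero, as is familiar from heat kernel lower bounds [13]. We need a version that holds at every vertex and edge of a finite graph, at the borderline exponent.

**Lemma 5 (Low Dimension).** *For all $d,\beta$ and $K'>0$ there are $\eta>0$ and $N_0$ such that*
$$\sum_{\lambda_i\ge\eta}\lambda_i^{-d/2}(\phi_i^Tg)^2\ge K'$$
*for every graph in $\mathfrak G(d,\beta)$ with $N\ge N_0$ and every $g$ of the form $\chi_v$ or $g_e$.*

*Proof.* See Appendix B. ∎

**Lemma 6 (High Dimension).** *If $d_c(\nu)\le0$, then $R_\nu$ is bounded over all graphs with degrees at most $\Delta$. If $d>d_c(\nu)$, then $R_\nu$ is bounded over all tori $\mathbb Z_l^d$.*

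*Proof.* The first claim is immediate for $\nu\le1$. In the remaining case $q=0$, $\nu=2$, the quantity $R_\nu$ is the largest effective resistance across an edge, which is at most one.

For the second claim, we may assume $0<d_c<d$. By transitivity, the maximum in $R_\nu$ equals the average, so $R_\nu\le N^{-1}\sum_{i\ge2}\lambda_i^{-d_c/2}$ for both types of loss. The eigenvalues are $\sum_j4\sin^2(\pi k_j/l)\ge16\|k\|^2/l^2$, indexed by integer vectors with $-l/2<k_j\le l/2$. Thus $R_\nu\le Cl^{d_c-d}\sum_{k\ne0}\|k\|^{-d_c}\le C$. ∎

### C. The Stability Dichotomy

**Theorem 7 (Critical Dimension of a System).** *Let $(A,F)$ have index $\nu$, and let Assumption 1 hold.*

*i) Let $d\le d_c(\nu)$. For all $p,q,\beta$ there is an $N_0$ such that (1) fails to reach consensus on every graph in $\mathfrak G(d,\beta)$ with $N\ge N_0$. If $\nu<\infty$, then $\rho(\mathcal T)\ge r$ on all these graphs, with one constant $r>1$.*

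*ii) Let $d>d_c(\nu)$, and let $M_\lambda$ be Schur for $0<\lambda\le4d$. There is a $p_0<1$ such that, for $p>p_0$ and loss of the type considered, (1) reaches consensus on all tori $\mathbb Z_l^d$.*

*Proof.* i) Suppose first that $\nu=\infty$. The Schur property is described by finitely many polynomial inequalities in $\lambda$, so it fails on a whole interval $(0,\lambda_0)$. Lemma 5 with $g=\chi_v$ gives $\lambda_2^{-d/2}\ge K'$, with $K'$ arbitrary. Hence $M_{p\lambda_2}$ is not Schur on large graphs.

Now let $\nu<\infty$. Since $1\le d\le d_c$, we have $\nu\ge2$. By Lemma 1, we may replace $(A,F)$ by a factor with $\nu_j=\nu$. This factor has $F\ne0$, as its $h$ is not constant. Its asymptotics and $h\ge1$ give a $c_1>0$ with $h(\lambda)>c_1\lambda^{-\nu}$ on $(0,2\beta]$.

Fix $K'$ and take $\eta,N_0$ from Lemma 5. The functions $h_r$ are lower semicontinuous and increase to $h$ as $r\downarrow1$. By compactness, there is an $r\in(1,2]$ with $h_r(\lambda)>c_1\lambda^{-\nu}$ on $[p\eta,2\beta]$.

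Suppose that $\rho(\mathcal T)<r$ on a graph in $\mathfrak G(d,\beta)$ with $N\ge N_0$. Note that $\lambda^{-d_c/2}\ge c\lambda^{-d/2}$ on $(0,2\beta]$. If $q>0$, then (9) and Lemma 5 give
$$K\ge c\min_e\sum_{\lambda_i\ge\eta}\lambda_i^{-d_c/2}(\phi_i^Tg_e)^2\ge cK'.$$
If $q=0$, then (8) and the average of Lemma 5 over $g=\chi_v$ give
$$K\ge\frac cN\sum_{\lambda_i\ge\eta}\lambda_i^{-d_c/2}\ge cK'.$$
Neither $K$ nor $c$ depends on $K'$, so a large $K'$ gives a contradiction.

ii) Every factor satisfies $h(\lambda)\le\kappa\lambda^{-\nu}$ on $(0,4d]$ for some $\kappa$. By Lemma 6, condition (7) holds for all factors and all tori once $p$ is close to one. Lemma 1 completes the proof. ∎

*Remark.* The test in [3] requires
$$M_{p\lambda}^TQM_{p\lambda}-Q+2p(1-p)\lambda F^TQF\prec0$$
with a common $Q\succ0$. Suppose this holds on an interval $(0,\bar\lambda]$. By convexity, the left side is then $\preceq-c\lambda I$, so $h(\lambda)=O(1/\lambda)$ and $\nu\le1$. Theorem 7 shows that this restriction cannot be removed. No valid test can certify an index above one for all bounded-degree graphs under asymmetric loss.

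## V. Scalable Synthesis

### A. The Order of an Agent

We now find the smallest index that a controller can achieve. Let $\mathcal X$ be the spectral subspace of $A_a$ for the eigenvalues of modulus at least one. A chain
$$0=\mathcal X_0\subset\mathcal X_1\subset\dots\subset\mathcal X_J=\mathcal X$$
of $A_a$-invariant subspaces is *observable* if, for each $j$, the induced system with state space $\mathcal X_j/\mathcal X_{j-1}$ and output space $C_a\mathcal X_j/C_a\mathcal X_{j-1}$ is observable. By detectability, the chain $0\subset\mathcal X$ is observable.

**Definition 3 (Order).** If $\rho(A_a)=1$, the *order* $m$ of the agent is the minimum, over all observable chains, of the size of the largest complex Jordan block of $A_a$ on the quotients. We put $m=0$ if $\rho(A_a)<1$ and $m=\infty$ if $\rho(A_a)>1$.

Let $\rho(A_a)=1$. With a single output, $C_a\mathcal X_1$ is already the whole output space. Then $J=1$, and $m$ is the size of the largest Jordan block on the unit circle. If instead $C_a$ is injective on $\mathcal X$, every chain is observable, and a maximal one gives $m=1$.

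*Remark.* The order can be computed by linear algebra. Let $\psi$ be the monic polynomial with a simple root at each unit-circle eigenvalue of $A_a$. Then $m$ is the least $t$ for which iterating
$$\mathcal V\mapsto\{x\in\mathcal V: C_aA_a^kx\in C_a\psi(A_a)^t\mathcal V\text{ for all }k\ge0\}$$
from $\mathcal V=\mathcal X$ ends at $0$. Indeed, successive iterates have observable quotients annihilated by $\psi(A_a)^t$. Conversely, the map is monotone and sends $\mathcal X_j$ into $\mathcal X_{j-1}$ for every observable chain with Jordan blocks of size at most $t$.

### B. A Lower Bound on the Index

**Lemma 8 (Jordan Blocks).** *Let $\nu$ be an integer with $h(\lambda)=O(\lambda^{-\nu})$ as $\lambda\downarrow0$. Then every Jordan block of $A$ on the unit circle has size at most $\nu$.*

*Proof.* Let $\mu$ be an eigenvalue of $A$ with $|\mu|=1$, algebraic multiplicity $a$ and largest block size $t$. For small $\lambda$, exactly $a$ eigenvalues $\mu(1+s_j)$ of $M_\lambda$ lie near $\mu$. Their sum is analytic in $\lambda$ [14, Ch. II], so $\sum_js_j=O(\lambda)$. Since $h$ is finite, $|1+s_j|<1$ for small $\lambda>0$. Therefore
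$$\sum_j|s_j|^2<-2\operatorname{Re}\sum_js_j=O(\lambda).$$

Take a small $\eta>0$ and a point $z$ on the unit circle with $\sqrt\eta\le|z-\mu|\le2\sqrt\eta$. The preceding bound gives
$$|\det(zI-M_\lambda)|\le C\eta^{a/2}\qquad(\eta\le\lambda\le2\eta).$$
The resolvent of $A$ has a pole of order $t$ at $\mu$, so $\|\operatorname{adj}(zI-A)\|_{\rm F}\ge c\eta^{(a-t)/2}$.

Polynomials $f$ of degree less than $n$ satisfy $|f(0)|^2\le C\int_1^2|f(s)|^2ds$. Applying this to the entries of $\operatorname{adj}(zI-M_{s\eta})$ yields
$$\int_1^2\|(zI-M_{s\eta})^{-1}\|_{\rm F}^2\,ds\ge c\eta^{-m'},\qquad m'=t .$$
The admissible $z$ fill arcs of length at least $\sqrt\eta$. Parseval's identity now gives $\int_1^2h(s\eta)\,ds\ge c\eta^{1/2-t}$. Hence $\nu\ge t-\tfrac12$, and both $\nu$ and $t$ are integers. ∎

**Lemma 9 (Lower Bound).** *Let $(A,F)$ be a pair for which there is an injective linear map $\iota:\mathcal X\to\mathbb R^n$ such that $A\iota=\iota A_a$, and $F\iota x=0$ whenever $C_ax=0$. Then its index satisfies $\nu\ge m$.*

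*Proof.* Assume $\nu<\infty$. Then $\rho(A)\le1$ by continuity, so $\rho(A_a)\le1$. Let $(\mathcal W_j)$ be a maximal chain of common invariant subspaces of $(A,F)$, and put $\mathcal X_j=\iota^{-1}(\mathcal W_j)$. The quotient $\mathcal X_j/\mathcal X_{j-1}$ embeds as an $A$-invariant subspace of $\mathcal W_j/\mathcal W_{j-1}$. By Lemma 8, applied to that factor, its Jordan blocks have size at most $\nu$.

Suppose the quotient is unobservable. After complexification, the Hautus test gives $x\in\mathcal X_j\setminus\mathcal X_{j-1}$, $x'\in\mathcal X_{j-1}$ and $|\mu|=1$ with
$$A_ax-\mu x\in\mathcal X_{j-1},\qquad C_ax=C_ax'.$$
Then $F\iota x=F\iota x'\in\mathcal W_{j-1}$. Thus $\mu$ is an eigenvalue of $M_\lambda$ on $\mathcal W_j/\mathcal W_{j-1}$ for every $\lambda$, contradicting $\nu<\infty$. After deleting repetitions, $(\mathcal X_j)$ is therefore an observable chain, and $m\le\nu$. ∎

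### C. Solvability

The lower bound is matched by a design that works at every loss rate allowed by Assumption 1.

**Lemma 10 (Controller Construction).** *Let $m<\infty$, and fix $p,q,\Delta$ and $\bar R$. There is a controller (3) that achieves consensus on every graph with degrees at most $\Delta$ and $R_m(\mathcal G)\le\bar R$.*

*Proof.* See Appendix C. ∎

**Theorem 11 (Solvability of Scalable Consensus).** *Let the agent (2) be stabilizable and detectable, with order $m$. Fix $p,q$ as in Assumption 1 and an integer $d\ge1$. The following are equivalent.*

*i) One controller (3) achieves consensus on all tori $\mathbb Z_l^d$.*

*ii) For some $\beta$, there are one controller (3) and arbitrarily large graphs in $\mathfrak G(d,\beta)$ on which $\mathbb E\|y_i(k)-y_j(k)\|^2\to0$ for all $i,j$ and all initial agent and controller states.*

*iii) $d>2m-2$ if $q>0$, and $d>2m-4$ if $q=0$.*

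*Moreover, for $\Delta\ge2$, one controller (3) achieves consensus on all graphs with degrees at most $\Delta$ if and only if $m\le1$ when $q>0$, and if and only if $m\le2$ when $q=0$.*

*Proof.* Lemmas 6 and 10 give iii) ⇒ i), and i) ⇒ ii) is immediate.

Assume ii) and fix one of the graphs. Let $\mathcal R$ be the space of row vectors $\theta$ such that $\mathbb E\|(I\otimes\theta)\delta(k)\|^2\to0$ for all initial states. It contains the rows of $[C_a\ \ 0]$. For $\theta\in\mathcal R$, put $z(k)=(I\otimes\theta F)\delta(k)$. Then
$$(I\otimes\theta)\delta(k+1)=(I\otimes\theta A)\delta(k)+\Pi L(k)z(k). \tag{10}$$
By (5), the total variance of (10), conditional on the past, is at least $2\sigma z^TLz\ge2\sigma\lambda_2\|z\|^2$. Hence $\theta F\in\mathcal R$. Since $L(k)$ is bounded, (10) then gives $\theta A\in\mathcal R$.

Let $\mathcal U$ be the largest common invariant subspace of $(A,F)$ in $\ker[C_a\ \ 0]$. It does not depend on the graph. We have shown that $\mathcal R$ contains its annihilator, so the pair induced on $\mathbb R^n/\mathcal U$ reaches consensus on all the graphs in ii). By Theorem 7, its index $\nu$ satisfies $d>d_c(\nu)$.

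Define $\iota x=(x,0)+\mathcal U$ for $x\in\mathcal X$. Its kernel is $A_a$-invariant and lies in $\ker C_a$, so it is zero by detectability. By (4), the other hypotheses of Lemma 9 hold as well. Thus $\nu\ge m$, which proves iii).

In the last claim, sufficiency follows from Lemmas 6 and 10. Necessity is i) ⇒ iii) for $d=1$. ∎

For a chain of $m$ integrators with only its position measured, the smallest admissible dimension is therefore:

| Agent | Symmetric loss | Asymmetric loss |
|---|---|---|
| Single integrator | 1 | 1 |
| Double integrator | 1 | 3 |
| Triple integrator | 3 | 5 |

## VI. Example: Second-Order Consensus

The standard formation law for double integrators has
$$A=\begin{bmatrix}1&1\\0&1\end{bmatrix},\qquad F=-\begin{bmatrix}0&0\\\gamma_1&\gamma_2\end{bmatrix}.$$
If $\gamma_1=0$, then $\nu=\infty$. Otherwise the pair is irreducible, and Lemma 8 gives $\nu\ge2$. Under asymmetric loss, every fixed choice of gains thus fails on all large rings and planar grids.

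Take $\gamma_1=0.1$ and $\gamma_2=0.2$. Then $M_\lambda$ is Schur for $0<\lambda<40/3$. The modal transfer function and its squared $H_2$-norm are
$$T_\lambda(z)=\frac{0.2z-0.1}{(z-1)^2+\lambda(0.2z-0.1)},\qquad \|T_\lambda\|_{H_2}^2=\frac{2+0.3\lambda}{\lambda^2(4-0.3\lambda)} .$$
Together with (14) below, this gives $\nu=2$. Since $F$ has rank one, so does $\Psi$. On a ring, its non-zero eigenvalue is
$$\rho(\Psi)=\frac1N\sum_{i\ge2}\lambda_i\big[\sigma\lambda_i+\tau(4-\lambda_i)\big]\|T_{p\lambda_i}\|_{H_2}^2 .$$

Let $p=0.9$. With symmetric loss, every summand is below $0.12$, so every ring reaches consensus. With independent directions, $\sigma=\tau=0.045$. Using $\sum_{i\ge2}\lambda_i^{-1}=(N^2-1)/12$, we obtain
$$\rho(\Psi)=\frac{N^2-1}{108N}+\frac1N\sum_{i\ge2}\frac{0.09}{4-0.27\lambda_i}.$$
The second term lies between $0.0225(1-1/N)$ and $0.031$. At $N=105$ it is about $0.0261$, which gives $\rho(\Psi)\approx0.998$. By Theorem 2, the ring reaches consensus exactly when $N\le105$. The two loss models share the matrices $\mathbb E[L(k)]$ and $\mathbb E[L(k)^TL(k)]$ used in [3], so no test based on those matrices alone can separate them.

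On two-dimensional tori, $\rho(\Psi)$ grows only logarithmically, and for these gains the critical size is far beyond practical interest. In three dimensions, Theorem 7 ii) applies.

If both relative position and relative velocity are measured, then $m=1$, and a dynamic controller removes the instability on all graphs of a given maximum degree. If only relative position is measured, no controller (3) removes it on rings or planar grids.

## VII. Conclusions and Future Work

For Bernoulli packet loss and time-invariant relative-feedback controllers, scalable mean-square consensus on tori is decided by three things: the order of the agent, the dimension, and whether the loss is symmetric. The loss rate does not enter the solvability condition. The impossibility part extends to all large graphs with the same volume growth.

The results do not address almost sure convergence or temporally correlated loss. The synthesis theorem also leaves out controllers that store data for individual links, use absolute measurements or vary in time. It remains to determine how much such resources lower the critical dimension.

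## Appendix A: Proof of Lemma 4

All constants in this proof are independent of the graph and of $r\in[1,2]$. Since $\rho(\mathcal T)<r$, the series $X=\sum_kr^{-k}\mathcal T^k(I)$ converges on $\mathcal D$, and $X_e\succ0$ for every edge. Iterating $X=I+r^{-1}\mathcal T_0(X)+r^{-1}\mathcal N(X)$ gives $X\succeq\sum_kr^{-k-1}\mathcal T_0^k\mathcal N(X)$. For each edge $f$, it follows that
$$X_f\succeq\sum_{e,k}r^{-k-1}\big[\sigma S_{fe}(k)X_eS_{fe}(k)^T+\tau T_{fe}(k)X_eT_{fe}(k)^T\big], \tag{11}$$
where
$$S_{fe}(k)=\sum_{i\ge2}(b_f^T\phi_i)(\phi_i^Tb_e)M_{p\lambda_i}^kF,\qquad T_{fe}(k)=\sum_{i\ge2}(b_f^T\phi_i)(\phi_i^Tg_e)M_{p\lambda_i}^kF .$$

*Step 1: The noise on an edge excites all directions at that edge.* Put $a_e=\operatorname{tr}(FX_eF^T)>0$. We claim that
$$X_e\succeq c\,a_eI. \tag{12}$$
Consider the submultiplicative norm $|Y|_e=\|X_e^{-1/2}YX_e^{1/2}\|$. Keeping a single term of (11) gives $|S_{ee}(k)|_e^2\le2^{k+1}/\sigma$. Expanding $(A+p\lambda_iF)^k$ gives
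$$S_{ee}(k)=\sum_wp^{j(w)}\big(b_e^TL^{j(w)}b_e\big)\,wF,$$
where $w$ runs over the words of length $k$ in $A,F$ and $j(w)$ counts the letters $F$.

The word $A^k$ contributes $2A^kF$. Every other $wF$ is a product of matrices $A^jF$ with $j<k$, and its coefficient is at most $2(2\Delta)^k$. Induction on $k$ gives $|A^kF|_e\le C$ for $k<n$. Hence $|wF|_e\le C$ for all words of length less than $n$, including the empty word.

By irreducibility, the images of any non-zero vector under these words span $\mathbb R^n$. By compactness, $\sum_wwYw^T\succeq c\operatorname{tr}(Y)I$ for all $Y\succeq0$. Taking $Y=FX_eF^T$ gives
$$c\,a_eI\preceq\sum_w(wF)X_e(wF)^T\preceq CX_e,$$
which is (12).

*Step 2: Reduction to scalar inequalities.* Define
$$s_{fe}=\sum_kr^{-k}\|FS_{fe}(k)\|_{\rm F}^2,\qquad t_{fe}=\sum_kr^{-k}\|FT_{fe}(k)\|_{\rm F}^2.$$
Insert (12) into (11), multiply by $F$ and $F^T$, and take traces. This gives
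$$a_f\ge c\sum_e(\sigma s_{fe}+\tau t_{fe})a_e .$$
Summing over $f$ yields $\tau\min_e\sum_ft_{fe}\le C$. Alternatively, divide by $a_f$ before summing, and use $s_{fe}=s_{ef}$ together with $a_e/a_f+a_f/a_e\ge2$. As there are at most $\Delta N$ edges, this yields $\sum_{e,f}s_{fe}\le CN$.

The sum $\sum_f(b_f^T\phi_i)(b_f^T\phi_j)$ equals $\lambda_i$ for $i=j$ and zero otherwise. With $\tilde h_r(\lambda)=\sum_kr^{-k}\|FM_\lambda^kF\|_{\rm F}^2$, we therefore have
$$\sum_{e,f}s_{fe}=\sum_{i\ge2}\lambda_i^2\tilde h_r(p\lambda_i),\qquad\sum_ft_{fe}=\sum_{i\ge2}\lambda_i(\phi_i^Tg_e)^2\tilde h_r(p\lambda_i). \tag{13}$$

*Step 3: Comparison of $\tilde h_r$ and $h_r$.* The reachable subspace of $M_\lambda$ with input matrix $F$, and its unobservable subspace with output matrix $F$, are invariant under both $A$ and $F$. Since $F\ne0$, they equal $\mathbb R^n$ and $0$, respectively. The controllability and observability matrices thus have rank $n$ for every $\lambda$, and their $n$th singular values are bounded below on $[0,2\Delta]$. Consequently,
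$$\|M_\lambda^k\|_{\rm F}^2\le C\sum_{0\le i,j<n}\|FM_\lambda^{i+k+j}F\|_{\rm F}^2.$$
Multiplying by $r^{-k}$ and summing gives
$$h_r(\lambda)\le C\tilde h_r(\lambda)\qquad(0\le\lambda\le2\Delta). \tag{14}$$
The bounds of Step 2, with (13) and (14), prove (8) and (9). ∎

## Appendix B: Proof of Lemma 5

The spectrum of $L$ lies in $[0,2\beta]$. For an integer $\ell\ge1$, define a power of the Fejér kernel by
$$\Theta_\ell(2\beta\sin^2\vartheta)=\Big(\frac{\sin\ell\vartheta}{\ell\sin\vartheta}\Big)^{2d}.$$
This is a polynomial of degree $d(\ell-1)$ with $\Theta_\ell(0)=1$. On $(0,2\beta]$ it satisfies
$$0\le\Theta_\ell(\lambda)\le\min\big\{1,(2\beta/(\ell^2\lambda))^d\big\}.$$

The vector $\Theta_\ell(L)g$ is supported in a ball of radius $d\ell$, and its entries sum to $\mathbf 1^Tg\ge1$. By the Cauchy–Schwarz inequality, its squared norm is at least $1/(\beta(d\ell)^d)$. Put $\omega_J(\lambda)=\sum_{\ell=2,4,\dots,2^J}\ell^d\Theta_\ell(\lambda)^2$. Then
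$$\sum_{i=1}^N\omega_J(\lambda_i)(\phi_i^Tg)^2\ge\frac J{\beta d^d}. \tag{15}$$
Clearly $\omega_J\le2^{dJ+1}$. Splitting its sum at $\ell=\sqrt{2\beta/\lambda}$ also gives $\omega_J(\lambda)\le4(2\beta/\lambda)^{d/2}$.

Set $N_0=2^{dJ+5}$ and $\eta=N_0^{-3}$. Let $f$ be a unit vector in the span of the $\phi_i$ with $\lambda_i<\eta$. Since $f^TLf\le\eta$, adjacent entries of $f$ differ by at most $\sqrt\eta$. Every vertex lies in a connected set of $N_0$ vertices, and $|f|\le N_0^{-1/2}$ somewhere on that set. Hence all entries satisfy
$$|f_v|\le N_0^{-1/2}+N_0\sqrt\eta=2N_0^{-1/2}.$$
Maximizing $f^Tg$ over such $f$ gives $\sum_{\lambda_i<\eta}(\phi_i^Tg)^2\le16/N_0$. These eigenvalues thus contribute at most $1$ to (15), and
$$4(2\beta)^{d/2}\sum_{\lambda_i\ge\eta}\lambda_i^{-d/2}(\phi_i^Tg)^2\ge\frac J{\beta d^d}-1.$$
A sufficiently large $J$ proves the lemma. ∎

## Appendix C: Proof of Lemma 10

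As in [2], the controller contains a copy of the agent and an observer for a Laplacian-weighted state. Its cascade structure is related to serial consensus [10]. The additional task is to choose the gains so that the modal energy has pole order at most $m$.

*Step 1: Reduction to one quotient.* Choose $K_a$ with $A_a+B_aK_a$ Schur, and let
$$u_i=K_a\hat x_i,\qquad\hat x_i(k+1)=(A_a+B_aK_a)\hat x_i(k)-v_i(k).$$
Then $\tilde x_i=x_i^a-\hat x_i$ obeys $\tilde x_i(k+1)=A_a\tilde x_i(k)+v_i(k)$, with $v_i$ at our disposal. The signal $\sum_j\alpha_{ij}C_a(\tilde x_i-\tilde x_j)$ is a linear function of $w_i$.

Take an observable chain that attains $m$, and bases adapted to $(\mathcal X_j)$ and $(C_a\mathcal X_j)$. Both $A_a$ and $C_a$ become block upper triangular. The first $J$ diagonal pairs are the quotients, and the remaining diagonal block of $A_a$ is Schur. Set the corresponding last block of $v_i$ to zero.

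For each quotient we design a compensator that reads only the matching output block and produces only the matching block of $v_i$. Order the states with $\hat x_i$ first, then each quotient with its compensator, and the stable block last. The closed-loop pair is then block upper triangular, and its first and last diagonal pairs are Schur and uncoupled. By Lemma 1, it remains to treat one observable pair $(\hat A,\hat C)$ with spectrum on the unit circle and Jordan blocks of size at most $m$.

*Step 2: The compensator.* In a suitable real Jordan basis, $\hat A=U(I+Z)$. Here $Z$ is the upper shift along the Jordan chains, and $U$ is orthogonal and commutes with $Z$ and $Z^T$. Let $D(t)$ be diagonal with entries $1,t,t^2,\dots$ along each chain, repeated in pairs for non-real eigenvalues. It commutes with $U$, and for $t>0$,
$$D(t)^{-1}ZD(t)=tZ,\qquad D(t)^{-1}Z^TD(t)=t^{-1}Z^T .$$

After a change of coordinates by $D(\varepsilon)$, the pair becomes
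$$A_\varepsilon=U(I+\varepsilon Z),\qquad C_\varepsilon=\hat CD(\varepsilon)=C_*+O(\varepsilon),$$
where $C_*=\hat CD(0)$ agrees with $\hat C$ on $\ker Z$. With $G=U(I+Z^T)$ and a gain $H$ chosen below, use $v_i=-\varepsilon G\zeta_i$ and
$$\zeta_i(k+1)=(A_\varepsilon-\varepsilon HC_\varepsilon)\zeta_i+\varepsilon\sum_{j\sim i}\alpha_{ij}\big[HC_\varepsilon(\tilde x_i-\tilde x_j)-G(\zeta_i-\zeta_j)\big],$$
with the right side evaluated at time $k$.

The resulting pair $(A,F)$ for the state $(\tilde x,\zeta)$ has $\|F\|\le C\varepsilon$. In the modal coordinates $(\tilde x,\zeta-\lambda\tilde x)$, the matrix $M_\lambda$ becomes
$$\begin{bmatrix}E_1&-\varepsilon G\\0&E_2\end{bmatrix},\qquad E_1=A_\varepsilon-\varepsilon\lambda G,\quad E_2=A_\varepsilon-\varepsilon HC_\varepsilon . \tag{16}$$
This similarity and its inverse are bounded for $0<\lambda\le2\Delta$. All constants below are uniform in such $\lambda$ and in small $\varepsilon$.

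*Step 3: The block $E_1$.* We have
$$D(\sqrt\lambda)^{-1}E_1D(\sqrt\lambda)=U\big[(1-\varepsilon\lambda)I+\varepsilon\sqrt\lambda\,(Z-Z^T)\big].$$
Since $Z-Z^T$ is skew-symmetric, the squared norm of this matrix is at most $(1-\varepsilon\lambda)^2+4\varepsilon^2\lambda$. This is at most $1-\varepsilon\lambda$ when $\varepsilon(2\Delta+4)\le1$. The squared condition number of $D(\sqrt\lambda)$ is at most $C\lambda^{1-m}$. Thus
$$\sum_k\|E_1^k\|^2\le C\varepsilon^{-1}\lambda^{-m}. \tag{17}$$

*Step 4: The block $E_2$.* We combine Bass's choice of gain with averaging. The map $Y\mapsto U^TYU$ is orthogonal on symmetric matrices. Let
$$\Omega=\lim_{t\to\infty}\frac1t\sum_{k<t}(U^k)^TC_*^TC_*U^k\succeq0$$
be the projection of $C_*^TC_*$ onto its fixed space. Then $U^T\Omega U=\Omega$, and there is a symmetric $Y$ with $U^TYU-Y=2(C_*^TC_*-\Omega)$.

A non-zero $x\in\ker Z$ is a sum of eigenvectors $x_\mu$ of $\hat A$ for distinct eigenvalues. By observability, $x^T\Omega x=\sum_\mu\|\hat Cx_\mu\|^2>0$. Define
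$$P=2\int_0^\infty e^{-(I+Z)^Tt}\,\Omega\,e^{-(I+Z)t}\,dt .$$
If $x\ne0$ and $x^TPx=0$, then $\Omega Z^jx=0$ for all $j\ge0$. This is impossible, because the last non-zero $Z^jx$ lies in $\ker Z$. So $P\succ0$. Moreover, $U^TPU=P$ and $Z^TP+PZ=2\Omega-2P$.

Set $H=UP^{-1}C_*^T$. Then $E_2=U(I+\varepsilon V)+O(\varepsilon^2)$ with $V=Z-P^{-1}C_*^TC_*$, and
$$\begin{aligned}E_2^T(P+\varepsilon Y)E_2-(P+\varepsilon Y)&=\varepsilon\big(V^TP+PV+U^TYU-Y\big)+O(\varepsilon^2)\\&=-2\varepsilon P+O(\varepsilon^2).\end{aligned}$$
Hence $\|E_2^k\|\le C(1-\varepsilon)^{k/2}$ for small $\varepsilon$. In particular, $\sum_k\varepsilon\|E_2^k\|\le C$ and $\sum_k\|E_2^k\|^2\le C/\varepsilon$.

*Step 5: Conclusion.* The off-diagonal block of the $k$th power of (16) is $-\varepsilon\sum_{l<k}E_1^{k-1-l}GE_2^l$. By Young's convolution inequality, the sum of its squared norms also obeys the bound in (17). Therefore $h(\lambda)\le C\varepsilon^{-1}\lambda^{-m}$ on $(0,2\Delta]$.

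Since $\|F\|^2\le C\varepsilon^2$, the left side of (7) with $\nu=m$ is at most $C\varepsilon\bar R$. For small $\varepsilon$, Corollary 3 gives consensus on all the graphs in the lemma. ∎
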